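\documentclass{article}
\usepackage{times,amsthm,amsfonts,amsmath,amssymb,algorithm,algorithmic}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Eval}{\textsc{Eval}}
\newcommand{\Opt}{\textsc{Opt}}
\newcommand{\Fore}{\textsc{Fore}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\lead}{\mathrm{lead}}

\title{From Experts to Bandits: Exact Optimization and\\ Proper Online Learning Are Not Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial online learning with side-observations, where a graph determines which rewards each action reveals, and the goal is to compete with a class of $e^d$ policies. The learner accesses the class through an exact optimization oracle and a proper full-information learner with regret $\sqrt{dT}$. We determine the best regret attainable with polynomially many calls to these oracles, for every graph and up to logarithmic factors. If the graph is complete, regret $\sqrt{dT}$ is immediate. If any edge is missing, the optimal regret against adaptive adversaries is $\tilde\Theta(d^{1/3}(\delta T)^{2/3})$ for large $T$, where $\delta$ is the fractional domination number of the graph. It is attained by a version of $\epsilon$-greedy that never calls the optimization oracle. Against oblivious adversaries, we prove a lower bound of $\tilde\Omega(d^{2/5}(\delta T)^{3/5})$. The lower bounds are unconditional. They rule out any efficient black-box reduction from adversarial contextual bandits to these oracles that preserves $\sqrt{T}$ regret, even with two actions.
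\end{abstract}

\section{Introduction}

In learning from experts, a learner repeatedly picks one of $k$ actions and then sees the rewards of all of them. In the multi-armed bandits problem, it sees only the reward of its own action. Regret grows as $\sqrt{T}$ in both cases, and the missing feedback costs a factor of about $\sqrt{k}$ \cite{ACFS02}. Mannor and Shamir \cite{MS11} connected the two settings by a graph that specifies which rewards each action reveals. For undirected graphs, they showed that this factor becomes the square root of the independence number, and that it can be attained efficiently. They asked whether the theory extends to competing with policies.

A policy maps a context to an action. In advertising, for example, it might be a rule that chooses an ad from a description of the user. Policies raise no statistical difficulty: with $e^d$ of them, EXP4 \cite{ACFS02} has regret $O(\sqrt{kdT})$ even without side-observations. However, EXP4 evaluates every policy in every round, and useful classes are far too large for that. The usual remedy is a \emph{reduction}, which assumes a solver for a supervised problem over the class and calls it as a subroutine.

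The standard subroutine is an optimization oracle, which returns the best policy on a given data set. When contexts are i.i.d., this is enough for $\sqrt{T}$ regret \cite{DHK11,AHK14,BH26}. When contexts are adversarial, it is not enough even with full information \cite{HK16}. That obstacle has nothing to do with partial feedback, so it is natural to remove it by also supplying an experts algorithm for the class. We may even require this algorithm to be \emph{proper}, meaning that it commits to a distribution over the policies before seeing the context, as exponential weights does. The learner then has everything it needs except a way to explore. Can it match the $\sqrt{T}$ regret of EXP4? If not, how much do side-observations help?

We show that it cannot, and we identify the graph parameter that governs its regret. Our contributions are as follows:
\begin{itemize}
\item For every graph that is not complete, we prove that any efficient reduction to the two oracles has regret $\tilde\Omega(d^{1/3}(\delta T)^{2/3})$ against an adaptive adversary. The reduction may rewind the experts algorithm, feed it invented data, and compute for free between calls.
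\item The bound is matched by a simple algorithm, which explores at a fixed rate using the linear program of \cite{MS11}. The parameter $\delta$ is the reciprocal of the value of that program. For bandit feedback, the optimal regret is therefore $\tilde\Theta(d^{1/3}(kT)^{2/3})$.
\item Against oblivious adversaries, we prove a lower bound of $\tilde\Omega(d^{2/5}(\delta T)^{3/5})$. Thus $\sqrt{T}$ regret is impossible there too, although we do not determine the optimal exponent.
\end{itemize}
The algorithm follows a standard pattern, and the new content lies in the lower bounds. The main difficulty is that the two oracles help each other. Optimization can extract a good policy's past actions from noisy data, and an experts algorithm that is shown those actions must soon predict the future ones. We construct a class in which neither oracle ever has to disclose such a policy.

\subsection{Related Work}

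Regret against a single action under graph feedback is well understood \cite{MS11,ACGMMS17,ACDK15,KC23}. A rate of $T^{2/3}$, with a domination number in the bound, occurs for \emph{weakly observable} graphs \cite{ACDK15,CHLZ21}. There the cause is a lack of information. Our graphs have all self-loops, so $\sqrt{T}$ regret is always possible with enough calls.

For contextual bandits with i.i.d.\ data, the $T^{2/3}$ regret of Epoch-Greedy \cite{LZ07} was improved to $\sqrt{T}$ using an optimization oracle \cite{DHK11,AHK14}. With i.i.d.\ contexts and adversarial rewards, the exponent went from $3/4$ \cite{RS16} to $2/3$ \cite{SLKS16}, and recently to $1/2$ \cite{BH26}. Reductions to online regression give $\sqrt{T}$ regret with adversarial contexts, also under graph feedback \cite{FR20,ZZ23}, but they assume a correct model of the expected rewards. Our results show that the analogous improvement is impossible when nothing is assumed about contexts or rewards.

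The closest lower bound is that of Hazan and Koren \cite{HK16}. They show that full-information learning over $N$ experts needs about $\sqrt{N}$ time given only optimization and evaluation oracles. We borrow their idea of answering queries with policies that are good on the past and useless on the future. In our setting the full-information problem is solved by assumption, so the construction must also contain a valid experts algorithm that does not give the answer away. The idea that a later example can serve as a key to earlier ones goes back to Blum \cite{Blum94}. Other computational separations between exploration and prediction concern exponentially many actions \cite{BPDS25} or problems with states \cite{GMR24}. Our proof also exploits a gap between linear and quadratic sample complexity under label noise, similar in spirit to the one studied in \cite{DDKWZ23}.

\section{Problem Setting}

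There are $k\ge2$ actions and a known directed graph $G$ on them. We write $O_i$ for the set of actions whose rewards are revealed by choosing $i$, and assume $i\in O_i$. The graph is \emph{complete} if every $O_i$ contains all actions. In round $t$, the adversary picks a context $x_t\in\Xcal$ and a reward vector $g_t\in[0,1]^k$. The learner sees $x_t$, chooses an action $a_t$, and observes $g_t(j)$ for $j\in O_{a_t}$. An \emph{oblivious} adversary fixes the whole sequence in advance. An \emph{adaptive} one may base $(x_t,g_t)$ on $a_1,\ldots,a_{t-1}$.

Let $\pi_1,\ldots,\pi_N$ be policies, that is, maps from $\Xcal$ to actions. They need not be distinct. The regret is
\[
\max_{i\in[N]}\ \E\left[\sum_{t=1}^T g_t(\pi_i(x_t))-\sum_{t=1}^T g_t(a_t)\right].
\]

An \emph{example} is a pair $(x,g)$ consisting of a context and a reward vector. For $d\ge1$, a \emph{$d$-black box} is a class of $N\le e^d$ policies together with three procedures.
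\begin{itemize}
\item \Eval\ takes $i\in[N]$ and $x\in\Xcal$, and returns $\pi_i(x)$.
\item \Opt\ takes examples $(x_s,g_s)$ with arbitrary $g_s\in\R^k$, and returns an index $i$ that maximizes $\sum_s g_s(\pi_i(x_s))$.
\item \Fore, the \emph{forecaster}, takes a horizon $m$ and a sequence of fewer than $m$ examples with rewards in $[0,1]^k$, and returns a distribution on $[N]$. For every sequence of at most $m$ such examples, its output $P_s$ on the first $s-1$ of them satisfies
\begin{equation}\label{eq:fore}
\max_{i\in[N]}\sum_s g_s(\pi_i(x_s))-\sum_s\E_{i\sim P_s}\big[g_s(\pi_i(x_s))\big]\le\sqrt{dm}.
\end{equation}
\end{itemize}
A \emph{reduction} is a randomized learner that knows $G,T,d,N,\Xcal$ and accesses the class only through these procedures. A call costs one plus the number of examples in it. The \emph{cost} of a reduction is the worst-case total cost of its calls. All other computation is free. In this model, EXP4 is a reduction of cost $NT$.

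Let $\Delta$ be the set of distributions over actions. The \emph{fractional domination number} $\delta\in[1,k]$ is defined by
\begin{equation}\label{eq:lp}
\frac1\delta=\max_{s\in\Delta}\ \min_{j}\sum_{i:\,j\in O_i}s_i .
\end{equation}
This is the linear program solved by the ELP algorithm of \cite{MS11}. Logarithms are natural, and $\tilde\Omega,\tilde\Theta$ hide powers of $\log(kT)$.

\section{The LP-Greedy Algorithm}

Algorithm~\ref{alg} sets aside a fraction $\gamma$ of the rounds for exploration, and trains the forecaster on those rounds alone. This is a familiar way of using an experts algorithm under partial feedback \cite{AK04,MB04}. The exploration distribution is taken from \cite{MS11}.

\begin{algorithm}[h]
\caption{The LP-Greedy Algorithm}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\gamma\in(0,1]$ and a maximizer $s$ of \eqref{eq:lp}.
\STATE Let $m=\lceil\gamma T\rceil$, and let $S$ be the empty sequence.
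\FOR{$t=1,\ldots,T$}
\STATE Observe $x_t$, and toss a coin with heads probability $\gamma$.
\IF{tails}
\STATE Draw $i\sim\Fore(m,S)$ and choose $a_t=\pi_i(x_t)$.
\ELSE
\STATE Choose $a_t\sim s$, and let $\tilde g_t(j)=g_t(j)\mathbf 1[j\in O_{a_t}]\big/\big(\delta\sum_{i:j\in O_i}s_i\big)$ for all $j$.
\STATE Append $(x_t,\tilde g_t)$ to $S$. If $|S|=m$, empty $S$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $T\ge d\delta^2$ and $\gamma=(d\delta^2/T)^{1/3}$. For every $d$-black box and every adaptive adversary, the regret of LP-Greedy is at most $4d^{1/3}(\delta T)^{2/3}$.
\end{theorem}

The proof appears in the appendix. The algorithm never calls \Opt, discards most of what it observes, and does not adapt its exploration to the data. The next section shows that it is nevertheless optimal.

\section{Lower Bounds}

The following is our main result. The parameter $h$ controls the cost that the reduction is allowed.

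\begin{theorem}\label{thm:lower}
There are universal constants $C,c>0$ with the following property. Let $G$ be any graph that is not complete, and suppose that
\[
h\ge C\log(kT),\qquad d\ge Ch\log(2k)\log^4T .
\]
Then for every reduction of cost at most $e^{h/2}$:
\begin{enumerate}
\item[(i)] If $T\ge8h\delta^5$, there are a $d$-black box and an adaptive adversary for which the regret is at least $c\,h^{1/3}(\delta T)^{2/3}$.
\item[(ii)] If $T\ge h\delta^4$, there are a $d$-black box and an oblivious adversary for which the regret is at least $c\,h^{2/5}(\delta T)^{3/5}$.
\end{enumerate}
\end{theorem}

Taking $h$ as large as $d$ permits, and using Theorem~\ref{thm:upper}, gives a characterization.

\begin{corollary}\label{cor}
Suppose $G$ is not complete, $d\ge\log^7(kT)$ and $T\ge d\delta^5$. Among reductions of cost $\mathrm{poly}(k,d,T)$, the optimal worst-case regret against adaptive adversaries is $\tilde\Theta\big(d^{1/3}(\delta T)^{2/3}\big)$.
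\end{corollary}

The proof of Theorem~\ref{thm:lower} is in the appendix. Here we describe the idea, ignoring $h$ and logarithmic factors.

There is a safe action, which reveals nothing useful. In a fraction $\sigma$ of the rounds, a hidden action $Z_t$ is better than the safe one, and in all other cases leaving the safe action is costly. The comparator is a \emph{thinning} of $Z$: it follows $Z$ in a random fraction $w$ of the rounds, and is safe otherwise. Time is divided into $J=1/w^2$ blocks.

A forecaster can keep up with this comparator by relearning $Z$ from scratch in every block. Because of the thinning, a block with $m_j$ examples sets it back by only $w\sqrt{m_j}$, and $\sum_j w\sqrt{m_j}\le\sqrt m$. It can therefore afford to withhold $Z$ in each block until its input is significantly correlated with $Z$ there. To produce such an input, the learner needs $n\approx\delta^2/\sigma^2$ costly observations, and this price is not discounted by $w$. An adaptive adversary turns off the rewards for the rest of the block as soon as the price has been paid. The regret is then about $\min\{Jn,w\sigma T\}$, which gives part (i). For part (ii), we instead choose $\sigma$ so small that knowing $Z$ on a block is worth less than $n$.

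It remains to hide the comparator itself. If \Opt\ disclosed its past actions, the learner could replay them to \Fore\ and obtain its future actions. We prevent this by giving every dyadic interval of blocks its own list of independent thinnings, with much longer lists on shorter intervals. The past is a union of logarithmically many such intervals. On each of them, the best list member does at least as well, with high probability, as every thinning that extends into the future. So \Opt\ can be exact while returning only policies that know nothing about the current block.

\section{Examples}

We illustrate Corollary~\ref{cor} on a few graphs, suppressing $d$ and logarithmic factors.

First, for the bandit graph we have $\delta=k$. Reductions have regret $(kT)^{2/3}$, while EXP4 has regret $\sqrt{kT}$. Both exponents increase.

Second, delete a single edge from the complete graph. The independence number is then at most $2$, so the regret against a single action barely changes. For reductions, the regret jumps from $\sqrt T$ to $T^{2/3}$. The gradual interpolation between experts and bandits thus breaks at its first step.

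Third, suppose one action reveals all rewards, and the others reveal only their own. As observed in \cite{MS11}, for large $T$ this action does not improve the regret against a single action. Here $\delta=1$, so it saves a reduction the whole factor of $k^{2/3}$. No further edges help until the graph is complete.

Finally, if every action observes $r$ actions and is observed by $r$ actions, then $\delta=k/r$. The regret of reductions is $(kT/r)^{2/3}$ for $r<k$, whatever the independence number or clique-partition number of the graph.

\section{Discussion}

We showed that exact optimization and proper online learning, even together, do not yield efficient exploration against an adversary. To beat the exponent $2/3$ against adaptive adversaries, an algorithm must assume something about the data, use a stronger property of the experts algorithm, or exploit the structure of the class.

Several questions remain. First, against oblivious adversaries we only place the optimal exponent between $3/5$ and $2/3$. Second, part (i) of Theorem~\ref{thm:lower} needs $T\ge8h\delta^5$, and optimization may help at shorter horizons. Third, our lower bounds concern black-box access. We do not exhibit an explicit class, with polynomial-time optimization and proper learning, for which the same separation follows from a standard hardness assumption.

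\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix a policy $\pi$ in the class. Let $q_t$ be the distribution of the action that would be chosen in round $t$ on tails, and let $E$ be the set of rounds with heads. By \eqref{eq:lp}, $\tilde g_t\in[0,1]^k$. Applying \eqref{eq:fore} to each run of the forecaster gives
\[
\sum_{t\in E}\big(\tilde g_t(\pi(x_t))-\ip{q_t}{\tilde g_t}\big)\le(1+|E|/m)\sqrt{dm}.
\]
Given the past and $(x_t,g_t)$, the vector $\mathbf 1[t\in E]\tilde g_t$ has mean $(\gamma/\delta)g_t$. Also, $\E|E|=\gamma T\le m\le2\gamma T$. Hence
\[
\E\sum_{t=1}^T\big(g_t(\pi(x_t))-\ip{q_t}{g_t}\big)\le2\delta\sqrt{2dT/\gamma}.
\]
Exploration adds at most $\gamma T$ to the regret. Our choice of $\gamma$ makes the total at most $(1+2\sqrt2)\,d^{1/3}(\delta T)^{2/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We begin with three lemmas. We then construct a random black box, show that its answers reveal nothing about the future, and compute the regret.

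\subsubsection{Preliminary Lemmas}

\begin{lemma}\label{lem:graph}
If $G$ is not complete, there are an action $i_0$ and a distribution $\nu\in\Delta$ such that $\nu(O_{i_0})=0$ and $\nu(O_i)\le2/\delta$ for all $i$.
\end{lemma}
\begin{proof}
If $\delta\le2$, take $i_0$ and $j\notin O_{i_0}$, and let $\nu$ be the point mass at $j$. Otherwise, the minimax theorem applied to \eqref{eq:lp} gives $\nu'\in\Delta$ with $\nu'(O_i)\le1/\delta<1/2$ for all $i$. Take any $i_0$, and condition $\nu'$ on the complement of $O_{i_0}$.
\end{proof}

From now on we call $i_0$ the \emph{safe} action and denote it by $0$. A \emph{probe} is a round in which the learner chooses any other action. We identify an action $a$ with the point mass $e_a$. For parameters $\sigma,w\in(0,1)$, let
\[
\mu=(1-\sigma)e_0+\sigma\nu,\qquad \bar y=(1-w)e_0+wy\quad\text{for }y\in\Delta .
\]
Let $p=1+1/\log(2k)$ and $\beta=12\log(2k)$. For $V\in\R^k$, $y\in\Delta$ and an action $a$, define
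\[
\phi_b(V,y)=\max_{q\in\Delta}\big\{\ip qV-b\|q-y\|_p^2\big\},\qquad
\Gamma(V,a)=\phi_\beta(V,\bar a)-\phi_{\beta/3}(V,\bar\mu).
\]
The next lemma uses the standard passage from a transportation inequality to an exponential moment bound \cite{BG99}.

\begin{lemma}\label{lem:mgf}
For all $V\in\R^k$ and $y\in\Delta$:
\begin{enumerate}
\item[(a)] $\E_{A\sim y}\exp\big((V(A)-\phi_\beta(V,y))/(2\beta)\big)\le1$.
\item[(b)] $\E_{A\sim y}\exp\big(\Gamma(V,A)/(2\beta w^2)\big)\le\exp\big(\|y-\mu\|_1^2/2\big)$.
\item[(c)] $\Gamma(V,a)\le4\beta w^2$ for every action $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the Gibbs variational formula and Pinsker's inequality, every function $X$ and every $\tau>0$ satisfy
\begin{equation}\label{eq:gibbs}
2\tau\log\E_{A\sim y}e^{X(A)/(2\tau)}\le\max_{P\in\Delta}\big\{\E_{A\sim P}X(A)-\tau\|P-y\|_1^2\big\}.
\end{equation}
Since $\|\cdot\|_p\le\|\cdot\|_1$, taking $X=V$ and $\tau=\beta$ proves (a).

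For (b), take $X(a)=\phi_\beta(V,\bar a)$ and $\tau=\beta w^2$. The function $\phi_\beta(V,\cdot)$ is concave, being a partial maximum of a jointly concave function. Thus $\E_{A\sim P}X(A)\le\phi_\beta(V,\bar P)$. For every $q$, the triangle inequality gives
\[
\tfrac13\|q-\bar\mu\|_p^2\le\|q-\bar P\|_p^2+w^2\|P-y\|_1^2+w^2\|y-\mu\|_1^2 .
\]
So the right side of \eqref{eq:gibbs} is at most $\phi_{\beta/3}(V,\bar\mu)+\beta w^2\|y-\mu\|_1^2$, which proves (b). Part (c) follows from $\frac13\|q-\bar\mu\|_p^2\le\|q-\bar a\|_p^2+\|\bar a-\bar\mu\|_1^2$ and $\|\bar a-\bar\mu\|_1\le2w$.
\end{proof}

A \emph{pattern} on a set of rounds $I$ assigns an action to each $t\in I$. We view it as a point of $\Delta^I$. Our forecaster will be assembled from copies of the following version of follow-the-regularized-leader.

A \emph{local learner} is given a list $\Lcal$ of patterns on $I$, a center $y\in\conv\,\Lcal$, a coefficient $b\ge\beta/3$ and a rate $\eta>0$. Let $R(q)=b\sum_{t\in I}\|q_t-y_t\|_p^2$. The learner keeps a vector $V\in(\R^k)^I$, initially zero. Its prediction $q$ maximizes $\ip qV-R(q)$ over $\conv\,\Lcal$. On an example $(t,g)$ with $g\in[0,1]^k$, it earns $\ip{q_t}g$ and adds $\eta g$ to $V_t$. Its \emph{state} is the pair
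\[
W=\nabla R(q),\qquad U=V-W.
\]
Initially $q=y$ and $W=U=0$.

\begin{lemma}\label{lem:local}
Suppose a local learner has received $r\ge1$ examples and has earned $Y$ in total. Let $(W,U)$ be its state just before the last example, and let $W'$ be $W$ plus the last increment of $V$. Then the current $V$ equals $W'+U$, and
\[
\eta Y\ge\sum_{t\in I}\phi_b(W'_t,y_t)+\max_{u\in\Lcal}\ip uU-\frac{r\eta^2}2 .
\]
\end{lemma}
\begin{proof}
The first claim is immediate. For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ \cite{SS12}. For our $p$, we have $\|\cdot\|_1\le e\|\cdot\|_p$ on $\R^k$. As $2b(p-1)\ge8>e^2$, the function $R$ is $1$-strongly convex with respect to the norm $(\sum_t\|q_t\|_1^2)^{1/2}$.

For a compact convex set $S$, let $\Phi_S(V)=\max_{q\in S}\{\ip qV-R(q)\}$. If $q$ attains this maximum and $v$ is the increment from one example, strong convexity gives
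\begin{equation}\label{eq:smooth}
\Phi_S(V+v)\le\Phi_S(V)+\ip qv+\eta^2/2 .
\end{equation}
Apply \eqref{eq:smooth} to the first $r-1$ examples with $S=\conv\,\Lcal$, noting that $\Phi_S(0)=0$. Now let $q$ be the prediction on the last example. By first-order optimality, $\ip qU=\max_{u\in\Lcal}\ip uU$. Since $W=\nabla R(q)$, the point $q$ also attains $\Phi_{\Delta^I}(W)$. Therefore
\[
\Phi_{\conv\,\Lcal}(W+U)=\Phi_{\Delta^I}(W)+\max_{u\in\Lcal}\ip uU .
\]
One more application of \eqref{eq:smooth}, at $W$ and with $S=\Delta^I$, proves the lemma.
\end{proof}

\subsubsection{The Adversary and the Policies}

Let $M\ge2$ be a power of two with $M^2\le T$, and let $\sigma\le1/4$. Both will be chosen at the end. Put
\[
w=\frac1M,\quad J=M^2=2^L,\quad B=\lfloor T/J\rfloor,\quad\kappa=\frac{2\sigma}\delta,\quad n=\Big\lfloor\frac h{36\kappa^2}\Big\rfloor .
\]
Our choices will satisfy $w\le\kappa$. Let $K=\lceil e^h\rceil$ and $\epsilon=K^{-3L-3}$. We use freely that $K\ge(kT)^C$ for a large constant $C$.

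Divide the first $JB$ rounds into $J$ consecutive blocks of length $B$. Any remaining rounds have zero rewards. Let $\Xcal=[T]\times[K]$, and draw independent uniform \emph{tags} $r_1,\ldots,r_J\in[K]$. The context in round $t$ of block $j$ is $(t,r_j)$. These $JB$ contexts are called \emph{valid}. In the remaining rounds the context is $(t,1)$.

Draw actions $Z_t\sim\mu$ independently. Set $g_t(0)=1/2$. For $a\ne0$, draw $g_t(a)\in\{0,1\}$ independently, with mean $3/4$ if $a=Z_t$ and mean $1/4$ otherwise. A round is \emph{late} if at least $n$ probes precede it in its block, and \emph{early} otherwise. The oblivious adversary uses these rewards throughout. The adaptive adversary replaces them by zeros in late rounds.

\paragraph{Lists.} A \emph{thinning} on $I$ is a random pattern that, independently for each $t\in I$, equals $Z_t$ with probability $w$ and $0$ otherwise. Given $Z$, its action at $t$ has law $\bar Z_t$.

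The \emph{dyadic intervals} of depth $\ell\in\{0,\ldots,L\}$ split the blocks into $2^\ell$ consecutive groups of equal size. For each such interval $I$, draw $K^{3\ell}$ independent uniform colorings of its rounds with $M$ colors. Each color class of each coloring defines a pattern, equal to $Z$ on the class and $0$ elsewhere. Let $\Lcal_I$ be the list of these $MK^{3\ell}$ patterns. Every member is distributed as a thinning, and the average of the list is exactly $(\bar Z_t)_{t\in I}$.

A pattern $u$ \emph{beats} a list $\Lcal$ at a vector $U$ if $\ip uU>\max_{u'\in\Lcal}\ip{u'}U$, where $u$ is restricted to the rounds of the list. We use the $\varepsilon$-net theorem \cite{BEHW89} in the following form. For $s\ge8/\varepsilon$ independent samples from a distribution on $\R^v$, the probability that some open halfspace of measure greater than $\varepsilon$ contains no sample is at most $2(2s+1)^{v+1}2^{-\varepsilon s/2}$. When $\varepsilon s=K$, $v\le kT$ and $s\le K^{6L+10}$, this is at most $K^{-2}$.

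Apply the theorem, given $Z$, to the first color classes of the colorings of $I$. With probability at least $1-1/K$, every dyadic interval $I$ of every depth $\ell\ge1$ satisfies
\begin{equation}\label{eq:net}
\Pr\big(\text{a fresh thinning beats }\Lcal_I\text{ at }U\ \big|\ Z,\Lcal_I\big)\le K^{1-3\ell}\qquad\text{for all }U.
\end{equation}
The theorem also lets us fix a deterministic list $\Lcal_*$ of $K^{6L+10}$ patterns of length $B$ such that
\begin{equation}\label{eq:public}
\Pr_{u\sim\bar\mu^{\otimes B}}\big(u\text{ beats }\Lcal_*\text{ at }U\big)\le\epsilon^2/K^3\qquad\text{for all }U.
\end{equation}
We add the $k$ constant patterns to $\Lcal_*$, so that its convex hull contains $(\bar\mu,\ldots,\bar\mu)$. This list does not depend on $Z$, and may be used on any block.

\paragraph{Policies.} For $0\le j\le J$, let $\Ical_j$ be the partition of the first $j$ blocks into maximal dyadic intervals. It has at most $L+1$ members. A \emph{description} with \emph{frontier} $j$ consists of an index into $\Lcal_I$ for each $I\in\Ical_j$, an index into $\Lcal_*$, and an action $a$. On valid contexts, its policy follows the chosen member of $\Lcal_I$ on each $I\in\Ical_j$, follows the chosen member of $\Lcal_*$ on block $j+1$, and plays $a$ on all later blocks. On invalid contexts it plays $0$.

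The set $\Dcal$ of descriptions is deterministic, and $\log|\Dcal|=O(L^2h)$. Let $N=2K|\Dcal|$, and give the descriptions \emph{names} by a uniformly random injection into $[N]$. Every unused name denotes the policy that always plays $0$, which also has a description. This defines the class and \Eval. Fix an order on $\Dcal$ in which smaller frontiers come first. \Opt\ returns the name of the first description that attains the maximum.

\subsubsection{The Forecaster}

Fix a horizon $m$, and let
\[
\Lambda=2\beta(L+1)\log(1/\epsilon)+7\beta h,\qquad\eta=\sqrt{\Lambda/m}.
\]
The forecaster runs two kinds of local learners, all with rate $\eta$:
\begin{itemize}
\item Each dyadic interval $I$ has an \emph{interval learner}, with list $\Lcal_I$, center $(\bar Z_t)_{t\in I}$ and coefficient $\beta$.
\item Each block has a \emph{front learner}, with list $\Lcal_*$, center $(\bar\mu,\ldots,\bar\mu)$ and coefficient $\beta/3$.
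\end{itemize}
It also keeps a counter $f$, initially $0$. An interval is \emph{certified} if it lies within the first $f$ blocks.

The \emph{base distribution} is a distribution over descriptions with frontier $f$, and has independent components. On each $I\in\Ical_f$, its mean is the prediction of the interval learner of $I$. On block $f+1$, its mean is the prediction of that block's front learner. A fixed rule writes these predictions as mixtures of list members. The final action is drawn from $\bar\mu$.

The forecaster reads its input sequence in order, and skips examples with invalid contexts. Consider a valid example at time $t$ in block $j$, with reward vector $g$. If $j\le f$, it is given to the interval learner of the member of $\Ical_f$ containing $t$. Otherwise it is given to the front learner of block $j$. If $j>f+1$, that learner has received no examples yet, and predicts $\bar\mu$. In all cases, the prediction $q_t$ of the receiving learner is thus the marginal of the base distribution at $t$.

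Every member $u$ of every list $\Lcal_I$ has a number $\lead(u)$, initially zero. If $I$ contains $t$ and is uncertified when the example arrives, we add $g(u_t)-\ip{q_t}g$ to $\lead(u)$.

Next, we replace $f$ by $\max\{f,j-1\}$ and run three tests. The first two apply when $f<J$, and concern the state $(W,U)$ of the front learner of block $f+1$.
\begin{enumerate}
\item[(T1)] Block $f+1$ \emph{fires} if it has a round $t'$ with $\sum_{t\ne t'}\Gamma(W_t,Z_t)>3\beta w^2h$, where the sum is over the block.
\item[(T2)] Block $f+1$ fires if, given $Z$, a fresh thinning on it beats $\Lcal_*$ at $U$ with probability greater than $\epsilon$.
\item[(T3)] An uncertified interval $I$ fires if $\lead(u)>\frac32\sqrt{\Lambda m}$ for some $u\in\Lcal_I$.
\end{enumerate}
We raise $f$ just enough to certify everything that fired. Neither (T1) nor (T2) fires in the initial state $W=U=0$. So whenever a front learner receives an example, neither of them fires in its current state.

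For a description $\pi$ with frontier $j$, define its \emph{shadow} as the following time-varying distribution. If $f\ge j$, it is the point mass at $\pi$. If $f<j$, it is the base distribution, with the components on $\Ical_f\cap\Ical_j$ replaced by those of $\pi$. \Fore\ runs exponential weights over the $|\Dcal|$ shadows, and outputs the resulting mixture as a distribution on names.

\begin{lemma}\label{lem:valid}
For every outcome of the random choices, the construction is a $d$-black box.
\end{lemma}
\begin{proof}
By (T3), no lead ever exceeds $\frac32\sqrt{\Lambda m}+1$. Compare a description $\pi$ of frontier $j$ with its shadow. They agree on invalid contexts, and everywhere once $f\ge j$. Suppose $f<j$. A certified member of $\Ical_j$ also belongs to $\Ical_f$, so they agree on it. On an uncertified member $I$ of $\Ical_j$, the shadow has the base marginal. The difference in rewards is then recorded in the lead of $\pi$'s pattern on $I$. Finally, a valid example beyond block $j$ raises $f$ to at least $j$, so this case occurs at most once.

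Hence $\pi$ earns at most $1+(L+1)(\frac32\sqrt{\Lambda m}+1)$ more than its shadow. Exponential weights adds at most $\sqrt{(m/2)\log|\Dcal|}$ \cite{CL06}. We have $\Lambda=O(L^2h\log(2k))$, $\log N=O(L^2h)$ and $L\le\log_2T$. The assumption on $d$ now gives \eqref{eq:fore} and $N\le e^d$.
\end{proof}

\subsubsection{The Oracles Do Not Reveal the Future}

During the game, a block is \emph{released} after its $n$-th probe or after its last round, whichever comes first. Let $F$ be the current number of released blocks. An interval is released when all its blocks are.

The \emph{ideal game} uses the same random choices as the real game, but answers calls as follows:
\begin{itemize}
\item Contexts beyond block $F+1$ are treated as invalid.
\item \Eval\ treats names of descriptions with frontier greater than $F$ as unused.
\item \Opt\ maximizes only over descriptions with frontier at most $F$.
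\item \Fore\ ignores every firing that would raise $f$ above $F$.
\end{itemize}

\begin{lemma}\label{lem:ideal}
For any reduction of cost at most $e^{h/2}$, and for either adversary, the real and ideal games coincide with probability at least $1-T^{-2}$.
\end{lemma}
\begin{proof}
We run the ideal game, and bound the probability that some call would be answered differently in the real one. Fix a call. We may assume $F<J$, since otherwise the answers agree. Let $\Hcal$ consist of:
\begin{itemize}
\item the learner's coins, actions and observations so far;
\item the tags $r_1,\ldots,r_{F+1}$, and the names of descriptions with frontier at most $F$;
\item the values $Z_t$ in released blocks, and the colorings of released intervals.
\end{itemize}
The forecaster's shadows involve only descriptions with frontier at most $f$. So $\Hcal$ determines all earlier answers, the present call, and the ideal computation of its answer. We condition on $\Hcal$, and assume that the released intervals satisfy \eqref{eq:net}. The remaining tags, names and colorings are still uniform, and are independent of $Z$.

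\emph{The posterior.} Given $\Hcal$, the variables $Z_t$ in block $F+1$ are independent. Denote their laws by $\mu_t$. Since $\nu(O_0)=0$, we have $\mu_t=\mu$ unless $t$ is one of the fewer than $n$ probes made so far in this block.

At a probe with action $i$, we have $\mu_t(a)=\mu(a)\rho(a)/\E_\mu\rho$. The likelihood ratio $\rho(a)$ is $3$ or $1/3$ on $O_i\setminus\{0\}$, and $1$ elsewhere. By Lemma~\ref{lem:graph}, $\mu(O_i\setminus\{0\})\le\kappa$. Therefore
\[
\|\mu_t-\mu\|_1\le2\,\E_\mu|\rho-1|\le4\kappa,\qquad
\chi^2(\mu_t\|\mu)\le9\,\E_\mu(\rho-1)^2\le36\kappa .
\]
By joint convexity, $\chi^2(\bar\mu_t\|\bar\mu)\le36w\kappa\le36\kappa^2$. A fresh thinning on block $F+1$ has law $\bigotimes_t\bar\mu_t$. Its density with respect to $\bar\mu^{\otimes B}$ thus has second moment at most $\exp(36n\kappa^2)\le K$. By Cauchy--Schwarz and \eqref{eq:public}, every $U$ determined by $\Hcal$ satisfies
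\begin{equation}\label{eq:current}
\Pr\big(\text{a fresh thinning on block $F+1$ beats }\Lcal_*\text{ at }U\ \big|\ \Hcal\big)\le\epsilon/K .
\end{equation}

Call a member of $\Lcal_I$ \emph{live} if $I$ contains block $F+1$. Given $(\Hcal,Z)$, each live pattern is distributed as a fresh thinning. There are at most $2MK^{3L}\le K^{3L+1}$ live patterns. Let $I'$ be a released interval of depth $\ell$. A live pattern whose domain contains $I'$ has depth less than $\ell$, so there are at most $2MK^{3\ell-3}$ of those. By \eqref{eq:net}, every $U$ determined by $\Hcal$ satisfies
\begin{equation}\label{eq:past}
\Pr\big(\text{some such pattern beats }\Lcal_{I'}\text{ at }U\ \big|\ \Hcal,Z\big)\le2M/K^2 .
\end{equation}

\emph{Tags and names.} Each context in the call has probability at most $1/K$ of being valid and beyond block $F+1$. A name passed to \Eval\ has probability at most $|\Dcal|/(N-|\Dcal|)\le1/K$ of belonging to a description with frontier greater than $F$. It remains to bound the other ways in which the answers can differ.

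\emph{Calls to \Opt.} Up to an additive constant, the objective is linear in the policy's actions on the first $F+1$ blocks. Consider a description with frontier $j>F$. It uses a live pattern $u$ on some $I\in\Ical_j$. The partition $\Ical_F$ consists of the members of $\Ical_j$ that precede $I$, together with some subintervals $I'$ of $I$.

Replace $u$ by the best member of $\Lcal_{I'}$ on each such $I'$, and by the best member of $\Lcal_*$ on block $F+1$. This gives a description with frontier $F$. Its value is at least as large, unless $u$ beats one of these lists at the corresponding part of the objective. By \eqref{eq:current} and \eqref{eq:past}, the probability that any live pattern does so is at most
\[
K^{3L+1}\cdot\epsilon/K+2J\cdot2M/K^2\le2/K .
\]
Outside this event, the tie-breaking rule makes the real and ideal answers equal.

\emph{Calls to \Fore, tests (T1) and (T2).} The answers agree unless an ignored firing occurs. Fix one step of the ideal computation. Tests (T1) and (T2) are ignored only for block $F+1$. By Lemma~\ref{lem:mgf}(b), Markov's inequality and a union bound over $t'$, test (T1) fires there with probability at most
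\[
B\exp\big(8n\kappa^2-3h/2\big)\le Te^{-h}.
\]
By \eqref{eq:current} and Markov's inequality, (T2) fires there with probability at most $1/K$.

\emph{Calls to \Fore, test (T3).} Condition also on $Z$, and suppose that (T1) and (T2) have not fired for block $F+1$ during this call. This event is determined by $(\Hcal,Z)$. Patterns on intervals lying beyond block $F+1$ have lead zero, so only live patterns can cause an ignored firing.

Let $u\in\Lcal_I$ be live. The interval $I$ has been uncertified throughout the call. The examples counted in $\lead(u)$ are therefore exactly those received by the front learners of blocks in $I$ and the interval learners of released subintervals of $I$. Index those learners that have received an example by $\lambda$. Let $I_\lambda$ and $\Lcal_\lambda$ be their domains and lists, and let $W'^{\lambda},U^\lambda$ be the vectors in Lemma~\ref{lem:local}. All of these are determined by $\Hcal$.

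For a front learner, (T1) did not fire in the state preceding its last example, and that example changes only one coordinate $t'$ in passing from $W$ to $W'$. Using Lemma~\ref{lem:mgf}(c) at $t'$, we get
\[
\sum_{t\in I_\lambda}\Gamma(W'^{\lambda}_t,Z_t)\le3\beta w^2h+4\beta w^2\le7\beta w^2h .
\]
Summing Lemma~\ref{lem:local} over $\lambda$, and using $Jw^2=1$, now gives
\begin{align}
\eta\,\lead(u)\le{}&\sum_\lambda\sum_{t\in I_\lambda}\Big(W'^{\lambda}_t(u_t)-\phi_\beta(W'^{\lambda}_t,\bar Z_t)\Big)\notag\\
&+\sum_\lambda\Big(\ip u{U^\lambda}-\max_{u'\in\Lcal_\lambda}\ip{u'}{U^\lambda}\Big)+7\beta h+\frac{m\eta^2}2 .\label{eq:lead}
\end{align}

To bound the first sum, divide the learners into $L+1$ groups: the front learners, and the interval learners of each depth $1,\ldots,L$. Domains within a group are disjoint, and the actions $u_t\sim\bar Z_t$ are independent. By Lemma~\ref{lem:mgf}(a), a group contributes more than $2\beta\log(1/\epsilon)$ with probability at most $\epsilon$.

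A term of the second sum is positive only if $u$ beats $\Lcal_\lambda$ at $U^\lambda$. For a front learner, this has probability at most $\epsilon$, because (T2) did not fire in the state preceding its last example. For interval learners, we use \eqref{eq:past}. The probability that any of these bad events occurs, for any live $u$, is at most
\[
K^{3L+1}(L+1+J)\,\epsilon+2J\cdot2M/K^2\le2/K .
\]
Otherwise \eqref{eq:lead} gives $\eta\,\lead(u)\le\frac32\Lambda$ for every live $u$, and (T3) causes no ignored firing.

\emph{Conclusion.} Each unit of cost contributes at most $(T+6)e^{-h}$ to the probability of a discrepancy. Adding the probability that \eqref{eq:net} fails, the total is at most $(T+6)e^{-h/2}+1/K\le T^{-2}$.
\end{proof}

\subsubsection{Bounding the Regret}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\pi^*$ be the policy with frontier $J$ that follows the first pattern of the depth-zero list. We bound the expected regret against $\pi^*$ in the ideal game, averaging over the whole construction. By Lemma~\ref{lem:ideal}, the value in the real game differs by at most $2/T$, which is negligible next to the bounds below. We can then fix all random choices except the learner's coins, without decreasing the regret. By Lemma~\ref{lem:valid}, this yields a $d$-black box and an adversary of the required type.

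In an early round $t$ of the ideal game, the action $a_t$ is independent of $Z_t$, $g_t$ and the coloring that defines $\pi^*$. The policy $\pi^*$ earns $\frac12+\frac{w\sigma}4$ in expectation. The learner earns $\frac12$ from the safe action, and at most $\frac14+\frac\sigma2\le\frac38$ in expectation from a probe. So the conditional expected regret in an early round is at least
\begin{equation}\label{eq:early}
\frac{w\sigma}4+\frac18\mathbf 1[t\text{ is a probe}].
\end{equation}
In each block, either all $B$ rounds are early, or exactly $n$ early rounds are probes.

\emph{Part (i).} Late rounds contribute nothing, so the expected regret is at least $J\min\{w\sigma B/4,\ n/8\}$. Take $\sigma=1/4$, so that $\kappa=1/(2\delta)$ and $n=\lfloor h\delta^2/9\rfloor$. Let $M$ be the largest power of two that is at most $(T/n)^{1/3}$. Then $M^2\le T$. The assumption $T\ge8h\delta^5$ gives $M\ge2\delta$, and hence $w\le\kappa$. Also $B\ge nM$, so the expected regret is at least
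\[
\frac{Jn}{16}\ge\frac{n^{1/3}T^{2/3}}{64}=\Omega\big(h^{1/3}(\delta T)^{2/3}\big).
\]

\emph{Part (ii).} Let $M$ be the smallest power of two that is at least $(144\,\delta T/h)^{1/5}$, and let $\sigma=\delta/(2M)$. Then $\kappa=w$. The assumption $T\ge h\delta^4$ gives $M\ge2\delta$, so $\sigma\le1/4$. Since $h\ge144$ and $\delta\le T^{1/4}$, we also have $M^2\le4\sqrt T\le T$. Moreover, $n\ge hM^2/72$, and so
\[
\sigma B\le\frac{\delta T}{2M^3}\le\frac{hM^2}{288}\le\frac n4 .
\]
The oracles do not depend on the reward noise. Given $Z$ and the past, the learner therefore earns at most $\frac12+\frac14\mathbf 1[Z_t\ne0]$ in expectation in a late round, while $\pi^*$ earns at least $\frac12$. Whether $t$ is late is decided before anything in the ideal game depends on $Z_t$. Thus, conditioned on being late, a round has expected regret at least $-\sigma/4$.

Combining this with \eqref{eq:early}, the expected regret in each block is at least
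\[
\min\Big\{\frac{w\sigma B}4,\ \frac n8-\frac{\sigma B}4\Big\}=\frac{w\sigma B}4 .
\]
Since $JB\ge T/2$, the total is at least $\delta T/(16M^2)=\Omega\big(h^{2/5}(\delta T)^{3/5}\big)$.
\end{proof}

\end{document}
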